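\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{res}[thm]{Result}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\op}{{\rm op}}
\newcommand{\Fr}{{\rm F}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\Res}{\mathcal{E}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Ev}{\mathsf{Ev}}
\newcommand{\ddt}{\frac{{\rm d}}{{\rm d}t}}
\allowdisplaybreaks

\begin{document}
\title{Analysis of sparse code formation in weight-tied autoencoders\\
via a mean field limit at the edge of stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
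In the mean field regime, a wide weight-tied autoencoder is known to learn the principal subspaces of its data with shrinkage. That description was proved for learning rates far below $1/d$, where $d$ is the data dimension, and nothing in it makes the hidden code sparse.

We determine the limit at learning rate $\eta/d$, the scale at which training reaches the edge of stability. For Gaussian data and large-batch stochastic gradient descent from a random initialization, the neurons follow a mean field gradient flow that is constrained to keep the sharpness at or below the stability threshold. The error is $d^{-1/2}$ up to logarithms. While the constraint is active, $d$ Hessian eigenvalues sit at the threshold. For ReLU neurons with trained biases and no regularizer, the limit reaches zero reconstruction error with at most a fraction $(4+o(1))\log\eta/\eta$ of its neurons active, as $\eta\to\infty$. This holds for every well-conditioned covariance of unit trace. For whitened data we find the exact fraction and a phase transition in $\eta$.

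The proof must handle oscillations that are as large as the singular values of the normalized weight matrix, in a space whose dimension diverges. It makes no assumption on the trajectory of the algorithm.
\end{abstract}

\tableofcontents

\section{Introduction}

Over-complete autoencoders and related models have long been used to learn sparse representations, in which an input activates only a few of many hidden units \cite{OF97,VLL10}. Sparsity is normally encouraged by hand, for instance through a penalty. Experiments on other networks suggest that the optimizer can supply it too: large learning rates tend to produce negative biases and sparse activations \cite{ABC23,AVPF23}. Does this happen in an autoencoder whose weights are all trained from a random start? How sparse does the code become, and at what price in reconstruction?

Our starting point is the work of Nguyen \cite{Ngu21}, who solved the training dynamics of wide two-layer weight-tied autoencoders in the mean field regime. In the ReLU case each principal direction of the data is learned along a logistic curve, and each neuron fires on half of the inputs. The main obstacle in that work is that the curvature of the loss grows with the dimension $d$, although the limit evolves on a time scale of order one. The theorems there take a learning rate $\epsilon\lesssim d^{-6}$. The accompanying simulations use mini-batches, with $\epsilon d$ between $0.6$ and $16$.

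We show that this growth of curvature changes what the autoencoder learns. The Hessian has $d$ eigenvalues of order $d$, and they move as the network learns. If $\epsilon=\eta/d$, they can reach the stability threshold $2/\epsilon$ in the middle of training, and the usual mean field limit then fails. We prove that training nevertheless has a deterministic limit. The mean of the output flips sign at every step, and this oscillation pushes on the neurons just enough to hold the $d$ eigenvalues at the threshold. The limit is a mean field gradient flow with one inequality constraint.

The constraint bounds the mean activation of a neuron. A ReLU network without biases can meet it only by keeping its weights small, and so it loses accuracy. A network with biases lowers them and enlarges its weights. It reconstructs the data exactly, with a code whose density is set by the learning rate.

\subsection{Relation with the literature}

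\paragraph{Theoretical studies of autoencoders.}
The training of nonlinear autoencoders has been analyzed with a bounded number of neurons \cite{RG22,MBK26}, with width proportional to the dimension \cite{SKHM23}, and in the mean field regime \cite{Ngu21,DBEM26}. Large linear weight-tied models are classified in \cite{GGY26}. These works do not treat training at the edge of stability. For under-complete linear autoencoders, \cite{PZ26} describes a drift of SGD that raises the curvature up to the point of instability. We take from \cite{Ngu21} the model, its scaling, and the observation that the limiting neurons are linear images of their initial values.

\paragraph{Mean field theory of neural networks.}
The standard limit theorems \cite{MMN18,CB18,MMM19} and their extension to long times \cite{GWB25} compare training with an unconstrained gradient flow. The learning rate does not appear in the limiting equation. Here it enters as a constraint, whose multiplier is the averaged energy of an oscillation.

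\paragraph{The edge of stability.}
The phenomenon was documented in \cite{CKL21}. Damian, Nichani and Lee \cite{DNL23} identified its self-stabilizing mechanism and, under assumptions on the trajectory, related it to descent constrained by the sharpness. The central flow of \cite{CDT25} is a heuristic continuous-time version that allows several critical eigenvalues. Our limit is an instance of it. Berthier \cite{Ber26} derives the central flow formally for a stiff loss plus a small perturbation. Our loss has that form, with small parameter $1/d$. See also \cite{Ave26} for averaging principles, \cite{RC26,Mar26} for other continuous-time models, and \cite{LKK26} for the effect of batch noise. To our knowledge, the constrained flow has not previously been established for a nonlinear network in a limit where the dimension, the width and the number of critical eigenvalues all diverge.

The closest precedent for our sparsity result is \cite{ABC23}. It proves that biases turn negative above a critical learning rate in a two-variable model, which approximates the early training of a classifier with fixed first-layer weights. That nonzero mean activations create one large eigenvalue per output is known for random networks \cite{KAA21}. Two classical ideas appear in our proof: comparing two runs to escape an unstable point \cite{JGN17}, and the stability of one-dimensional reflection \cite{Sko61}.

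\subsection{Organization}
Section \ref{sec:overview} describes the results informally. Section \ref{sec:limit} states and proves the limit theorem for general activations. Section \ref{sec:relu} verifies its assumptions for the ReLU and analyzes the limit at long times.

\subsection{Notations}
The letters $C,c$ denote positive constants that do not depend on the dimension $d$, the width $N$ or the batch size $B$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants. We write $|\cdot|$ for the Euclidean norm and $e$ for a unit vector. The letter $g$ is a standard Gaussian variable, with density $\phi$ and distribution function $\Phi$.

An \emph{array} $A=(A_i)_{i\le N}$ assigns a scalar or a vector to each neuron. We set
\[
\av{A}=\frac1N\sum_{i=1}^N A_i,\qquad \|A\|_p=\av{|A|^p}^{1/p},\qquad \|A\|_\op=\sup_e\|A\cdot e\|_2\le\|A\|_2 .
\]
The symbols $O_p(x)$ and $O_\op(x)$ denote arrays whose respective norm is $O(x)$. For a scalar array $\varphi$ and vector arrays $A,A'$, we use without comment the bounds
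\[
|\av{\varphi A}|\le\|\varphi\|_2\|A\|_\op,\qquad
\|\av{A'A^\top}\|_\Fr\le\|A'\|_2\|A\|_\op,\qquad
\|\varphi A\|_\op\le\|\varphi\|_4\sup_e\|A\cdot e\|_4 .
\]
For matrices, $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$ are the operator and Frobenius norms.

\section{Main contributions: An overview}\label{sec:overview}

\subsection{Dynamics of weight-tied autoencoders: Large learning rates}\label{sec:model}

The data is $x\sim\mathsf N(0,S/d)$, where the eigenvalues $s_1,\dots,s_d$ of $S$ lie in $[c,C]$. We write $\bar s=\tr S/d=\E|x|^2$. The autoencoder has neurons $w_i=(\theta_i,b_i)\in\R^d\times\R$ and computes
\[
\hat x(x;w)=\frac1N\sum_{i=1}^N\kappa\theta_i\,\sigma(\kappa\theta_i\cdot x+b_i),\qquad\kappa=\sqrt d .
\]
The loss is ${\rm Loss}(x;w)=\frac12|\hat x(x;w)-x|^2+\lambda\av{|\theta|^2}$. We initialize $\theta_i^0\sim\mathsf N(0,r_0^2I/d)$ independently and $b_i^0=b_0$. Mini-batch SGD with fresh samples $x^{k,l}$ reads
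\begin{equation}\label{eq:sgd}
w_i^{k+1}=w_i^k-\epsilon\,\frac NB\sum_{l=1}^B\nabla_{w_i}{\rm Loss}(x^{k,l};w^k),\qquad\epsilon=\frac\eta d .
\end{equation}
Here $\nabla_w=(\nabla_\theta,\beta\partial_b)$, where $\beta=1$ if the biases are trained and $\beta=0$ if they are frozen. The model of \cite{Ngu21} is the case $\beta=b_0=0$. We follow the reconstruction error and the fraction of active neurons,
\[
{\rm RecErr}(w)=\tfrac12\E_x|\hat x(x;w)-x|^2,\qquad
{\rm Act}(w)=\frac1N\sum_{i=1}^N\mathbb P_x\{\kappa\theta_i\cdot x+b_i>0\}.
\]
In this section $N\ge d^2$ and $B\ge d^3$ are polynomial in $d$, and all statements hold with high probability as $d\to\infty$. In the next two results $\sigma$ is the ReLU, $b_0=0$, and $0<r_0^2<\min\{2,4\pi/(\eta\bar s)\}$.

\subsubsection{Setting with trained biases}

Define
\begin{equation}\label{eq:pstar}
\psi(\chi)=\phi(\chi)+\chi\Phi(\chi),\qquad\Upsilon=\frac{\psi^2}{\Phi},\qquad p_*(u)=\Phi\big(\Upsilon^{-1}(2/u)\big).
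\end{equation}
The function $p_*$ is decreasing, $p_*(2\pi)=1/2$, and $p_*(u)\sim4\log u/u$ as $u\to\infty$.

\begin{res}[Sparse codes -- Informal and simplified]
Let $\beta=1$ and $\lambda=0$, and consider the iterations with $k\epsilon\in[T,T+1]$. Their average reconstruction error is at most $Ce^{-cT}+o(1)$, and ${\rm Act}(w^k)=p_\infty+O(e^{-cT})+o(1)$, where
\[
p_\infty\le p_*(\eta\bar s).
\]
If $S=I$, there is $\eta_c=\eta_c(r_0)<2\pi$ such that $p_\infty=p_*(\max\{\eta,\eta_c\})$.
\end{res}

The precise statements are Theorems \ref{thm:main} and \ref{thm:sparse}.

\paragraph{The learning rate selects among exact solutions.}
Suppose that the weights have law $\mathsf N(0,r^2I/d)$ and that each neuron fires with probability $p=\Phi(\chi)$. The limiting network is then $x\mapsto pr^2x$. Exact reconstruction requires only $pr^2=1$, which leaves $p$ free. The sharpness of this solution is $d\bar s\Upsilon(\chi)$, so it is stable only if $p\le p_*(\eta\bar s)$. The result says that SGD finds such a solution.

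\paragraph{A phase transition.}
For whitened data and $\eta\le\eta_c$, the biases increase and more than half of the neurons end up active. Beyond $\eta_c$ the final density no longer depends on the initialization. It is about $16\%$ at $\eta=46$ and about $2.3\%$ at $\eta=630$.

\subsubsection{Setting without biases}

\begin{res}[Shrinkage by the learning rate -- Informal and simplified]
Let $\beta=0$ and $\lambda\ge0$. Apart from an oscillating offset, the network multiplies the $j$-th principal component of its input by a gain $m_{j,t}$ at time $t=k\epsilon$. As $t\to\infty$, the gains converge in mean square to
\[
m_j^*=\Big(1-\frac{\mu_*}\pi-\frac{2\lambda}{s_j}\Big)_+,
\]
where $\mu_*\ge0$ is the least number for which $\frac1d\sum_js_jm_j^*\le2\pi/\eta$.
\end{res}

The precise statements are Theorems \ref{thm:main} and \ref{thm:nobias}.

\paragraph{The range of the unconstrained limit.}
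The formulas of \cite{Ngu21} remain correct as long as $\epsilon\sum_js_jm_{j,t}\le2\pi$, and no longer. For $\lambda=0$ they hold at all times exactly when $\epsilon\le2\pi/\tr S$. For larger $\epsilon$, the long-run average error is $\frac{\bar s}2\big(1-(2\pi/(\eta\bar s))^2\big)$ instead of zero. For $\lambda>0$, the learning rate raises the cut-off for principal subspaces from $2\lambda$ to $2\lambda/(1-\mu_*/\pi)$.

\subsection{Mean field limit at the edge of stability}

Both results come from one limit theorem. For $q>0$ let $a_n(q,b)=\partial_b^n\,\E\sigma(\sqrt q\,g+b)$. The limiting state is $X=(r,b)\in\R^d\times\R$, with the Euclidean structure $\|X\|^2=\|r\|^2+b^2$, where $\|r\|^2=\frac1d\sum_jr_j^2$. It represents Gaussian weights with variance $r_j^2/d$ in the $j$-th principal direction, and a common bias $b$. Put $q=\frac1d\sum_js_jr_j^2$, evaluate $a_n$ at $(q,b)$, and define
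\[
R(X)=\frac1{2d}\sum_{j=1}^ds_j(a_1r_j^2-1)^2,\qquad H(X)=a_0^2,\qquad\tau=\frac1d\sum_{j=1}^ds_jr_j^2(a_1r_j^2-1).
\]
The limit is the gradient flow of $\mathcal L=R+\lambda\|r\|^2$, constrained to $\{H\le2/\eta\}$:
\begin{equation}\label{eq:flow}
\dot X_t=-\nabla\mathcal L(X_t)-\mu_t\nabla H(X_t),\qquad\mu_t\ge0,\quad H(X_t)\le\frac2\eta,\quad\mu_t\Big(H(X_t)-\frac2\eta\Big)=0 .
\end{equation}
It starts from $r_j=r_0$ and $b=b_0$. Solutions are absolutely continuous, and the equation holds for almost every $t$. In coordinates,
\begin{equation}\label{eq:coord}
\dot r_j=-r_j\big[2a_1s_j(a_1r_j^2-1)+(a_3\tau+2\mu a_0a_2)s_j+2\lambda\big],\qquad
\dot b=-\beta\,(a_2\tau+2\mu a_0a_1).
\end{equation}

\subsubsection{Main result}

\begin{res}[Constrained mean field limit -- Informal and simplified]
Let $\sigma$ be Lipschitz and let the flow \eqref{eq:flow} be non-degenerate on $[0,T]$. Up to errors of order $d^{-1/2}\log^6d$, the neurons follow this flow and the $d$ largest Hessian eigenvalues, multiplied by $\epsilon$, equal $\eta H(X_t)$. The time-averaged reconstruction error is $R(X_t)+2\mu_t/\eta$.
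\end{res}

\subsubsection{Technical challenge}

Let $a_0(w_i)$ be the mean activation of neuron $i$, and let $v=\av{a_0\theta}$. The mean output is $\sqrt d\,v$, so the loss contains the stiff term $\frac d2|v|^2$. In one step, this term moves a neuron by
\[
-\eta a_0v-\eta(\theta\cdot v)\nabla a_0 .
\]
The first part multiplies $v$ by about $1-\eta H$, which is unstable when $H>2/\eta$. It shifts all neurons together, so that $\av\theta\approx v/a_0$. The second part therefore contains the drift $-\eta|v|^2\nabla a_0/a_0$, which does not oscillate and lowers $H$. This is the form that self-stabilization \cite{DNL23} takes in our model.

Three difficulties arise in making this rigorous. First, the update expands distances whenever $H$ exceeds the threshold, so a direct coupling argument fails. We control only the accumulated energy of the oscillation, and identify it through the complementarity condition in \eqref{eq:flow}.

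Second, the oscillation has size at least $d^{-1/2}$, which is also the size of $\|\theta\|_\op$. It changes the linear part of the network by order one in operator norm, so it cannot be treated as a small perturbation. We remove it by a change of variables and prove a maximum principle for what remains.

Third, the instability has to be excited soon after the threshold is crossed. We show that the noise of any polynomial batch size above $d^3$ suffices.

\section{Mean field limit with a sharpness constraint}\label{sec:limit}

\subsection{Theorem statement}

Fix $T<\infty$. Constants may depend on $T$ and on the constants in the following assumptions.
\begin{enumerate}[label=\textbf{[A.\arabic*]},ref={[A.\arabic*]}]
\item\label{A1} The activation $\sigma$ is a fixed Lipschitz function, continuously differentiable outside a finite set. Moreover $s_j,\eta\in[c,C]$ and $\lambda\in[0,C]$.
\item\label{A2} The width and batch size satisfy $d^2\le N\le d^C$ and $d^3\le B\le d^C$.
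\item\label{A3} The flow \eqref{eq:flow} has a solution on $[0,T]$ along which $|r_j|,|b|,\mu\le C$ and $q,H\ge c$. It starts in the stable region: $H(X_0)\le2/\eta-c$.
\item\label{A4} Along this solution,
\[
\gamma:=\frac{a_2^2}d\sum_js_j^2r_j^2+\beta a_1^2\ge c,\qquad\frac1d\sum_j\big(a_0(a_1r_j^2-1)+a_2\tau\big)^2\ge c .
\]
\end{enumerate}
The last two assumptions concern only the explicit equation \eqref{eq:coord}. The first inequality in \ref{A4} says that $\nabla H\ne0$. The second will ensure that the batch noise does not vanish in the unstable directions.

Let $D_t$ be the matrix that multiplies the $j$-th principal direction by $r_{j,t}$, and put $\bar w_i^t=(D_t\theta_i^0/r_0,\,b_t)$.

\begin{thm}\label{thm:main}
Assume \ref{A1}--\ref{A4}, and let $\err=d^{-1/2}\log^6d$. For large $d$, with probability at least $1-\exp(-c\log^2d)$, the following hold for all $k\le T/\epsilon$, with $t=k\epsilon$.
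\begin{enumerate}[label=\textbf{[B.\arabic*]},ref={[B.\arabic*]}]
\item\label{B1} We have $\|w^k-\bar w^t\|_4\lesssim\err$ and ${\rm Act}(w^k)=\Phi(b_t/\sqrt{q_t})+O(\err)$.
\item\label{B2} The matrix $\epsilon N\nabla^2\E_x{\rm Loss}(x;w^k)$, which exists whenever no $\theta_i^k$ is zero, has $d$ eigenvalues equal to $\eta H(X_t)+O(\err)$. Its other eigenvalues are $O(\err)$.
\item\label{B3} The mean output $o_k=\E_x\hat x(x;w^k)$ satisfies $o_k=(1-\eta H(X_t))\,o_{k-1}+O(\err)$ for $k\ge1$. Moreover
\[
{\rm RecErr}(w^k)=R(X_t)+\tfrac12|o_k|^2+O(\err),\qquad
\epsilon\sum_{l<k}\tfrac12|o_l|^2=\frac2\eta\int_0^t\mu_s\,{\rm d}s+O(\err).
\]
\end{enumerate}
\end{thm}

\begin{rem}
We have not optimized the exponents in \ref{A2}. The theorem does not cover small batches, nor exact gradients. Some source of asymmetry is needed: if exact gradients are used and the neurons come in pairs $(\pm\theta,b)$, then $v$ stays zero and the instability is never excited.
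\end{rem}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection*{Step 0: Preliminaries}

After a rotation, $S$ and $D_t$ are diagonal. We identify $v\in\R^d$ with $(v,0)\in\R^{d+1}$, and a subscript $\theta$ selects the first $d$ coordinates. Put
\[
z=\kappa x\sim\mathsf N(0,S),\qquad u_i=\theta_i\cdot z+b_i,\qquad\Res(z)=d\av{\theta\sigma(u)}-z .
\]
The population loss is $L(w)=\frac1{2d}\E|\Res|^2+\lambda\|\theta\|_2^2$. We take its derivatives with respect to the inner product of $\|\cdot\|_2$, which absorbs the factor $N$ in \eqref{eq:sgd}. Then
\[
w^{k+1}=w^k-\epsilon\nabla L(w^k)+\nn^k,\qquad\nabla L=\E\sg+2\lambda\theta,\qquad
\sg_i(z)=\sigma(u_i)\Res+\sigma'(u_i)(\theta_i\cdot\Res)(z,\beta).
\]
The noise $\nn^k$ is $-\epsilon$ times an average of $B$ independent copies of $\sg-\E\sg$.

In this section $a_n$ denotes the array $a_n(w_i)=a_n(q_i,b_i)$, where $q_i=\theta_i^\top S\theta_i$. Gaussian integration by parts and the heat equation give, for $n\ge1$ in the second bound,
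\begin{equation}\label{eq:an}
|a_0(w_i)|\lesssim1+|w_i|,\qquad|a_n(w_i)|\lesssim|\theta_i|^{1-n},\qquad\nabla a_n=(a_{n+2}S\theta,\ \beta a_{n+1}).
\end{equation}
In particular $|\nabla a_0|\lesssim1$ and $\|\nabla^2a_0\|_\op\lesssim1/|\theta|$. At $\theta_i=0$ we set $a_n=0$ for $n\ge1$.

\paragraph{The reference neurons.}
Bars denote values along the flow at time $t$. Define the arrays
\[
\bar g=(\bar a_2S\bar\theta,\ \beta\bar a_1),\qquad\bar G=2\bar a_0\bar g,\qquad
\bar F=\big([2\bar a_1(\bar M-I)S+\bar a_3\bar\tau S+2\lambda I]\bar\theta,\ \beta\bar a_2\bar\tau\big),
\]
where $\bar M=\bar a_1D_t^2$. By \eqref{eq:coord}, $\ddt\bar w=-\bar F-\mu\bar G$.

Let $\xi=\theta^0/r_0$. Let $\Ev$ be the event that
\begin{equation}\label{eq:ev}
\sup_e\|\xi\cdot e\|_4\le\frac C{\sqrt d},\qquad\|d\av{\xi\xi^\top}-I\|_\op\le\frac C{\sqrt d},\qquad
\max_i\Big|\xi_i^\top J\xi_i-\frac{\tr J}d\Big|\le\frac{C\log d}{\sqrt d},
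\end{equation}
the last for all $J=S^lD_{k\epsilon}^{2n}$ with $l,n\in\{0,1,2\}$ and $k\le T/\epsilon$. By Lemma \ref{lem:init}, $\Ev$ has probability at least $1-\exp(-c\log^2d)$. From now on we fix an initialization in $\Ev$. Then $|\bar\theta_i|\asymp1$, and $\bar F_i,\bar G_i$ are bounded and Lipschitz in $t$. At the times $t=k\epsilon$ we also have $\|\bar G\|_2\gtrsim1$, by \ref{A4}.

\paragraph{Near configurations.}
Given a configuration $w$ and a time $t=k\epsilon$, let $\Delta=w-\bar w^t$ and
\[
v=\av{a_0\theta},\quad h=\av{a_0^2},\quad
\alpha=|v|+\frac1{\sqrt d},\quad\rho=\|\theta\|_\op+\frac1{\sqrt d},\quad\delta=\|\Delta\|_4+\frac{\log d}{\sqrt d}.
\]
We call $w$ \emph{near} if $\delta\le d^{-2/5}$. In that case Lemma \ref{lem:static} gives
\begin{equation}\label{eq:scales}
|\av\theta|\lesssim\alpha\lesssim\rho\lesssim\delta,\qquad|h-\bar a_0^2|\lesssim\delta .
\end{equation}
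We will often use that $\delta^2\le d^{-1/2}$, $\delta^3\le d^{-1}$ and $\delta^4\le d^{-3/2}$ for near configurations.

\paragraph{The change of variables.}
For $x\in\R^d$ define the array $\Gamma(x)=a_0x+\big((\theta-\av\theta)\cdot x\big)\nabla a_0$. Set
\[
\hat w=w-\Gamma(v/h),\qquad
\rho^\circ=\|\hat\theta-\av{\hat\theta}\|_\op+\frac1{\sqrt d},\qquad
y=\eta\Big(h-\frac{\bar a_2}{\bar a_0}v^\top Sv\Big)-2,\qquad
\ell=\frac{\eta|v|^2}{2\bar a_0^2}.
\]
Thus $\hat w$ is the configuration with the oscillation removed, $\rho^\circ$ is its spread, and $y$ is the excess sharpness. The quantity $\ell$ will play the role of $\mu\,{\rm d}t$.

By Lemma \ref{lem:noise}, outside an event of probability $\exp(-c\log^2d)$, every $k\le T/\epsilon$ for which $w^k$ is near satisfies
\begin{equation}\label{eq:noise}
|\nn_i^k|\le\alpha_k(1+|w_i^k|)\quad\text{for all }i,\qquad\|\nn^k\|_4\le d^{-3/2}.
\end{equation}
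We discard that event. Lemma \ref{lem:step} shows that near configurations satisfy
\begin{equation}\label{eq:corr}
\|w-\hat w\|_4\lesssim\alpha,\qquad\rho^\circ\lesssim\rho\lesssim\rho^\circ+\alpha,
\end{equation}
and that one step from a near configuration $w^k$ obeys $\|w^{k+1}-w^k\|_4\lesssim\alpha_k$ and
\begin{align}
v_{k+1}&=-(1+y_k)v_k+O(\rho_k^2\delta_k),\label{eq:v}\\
y_{k+1}&=y_k-2\eta^2\bar\gamma_k|v_k|^2+O(1/d),\label{eq:y}\\
\hat w^{k+1}&=\hat w^k-\epsilon\bar F^k-\ell_k\bar G^k+O_4(\rho_k^2\delta_k),\label{eq:what}\\
\rho^\circ_{k+1}&\le(1+C\alpha_k^2)\,\rho^\circ_k .\label{eq:spread}
\end{align}

Let $\nu=d^{-9/20}$. Let $K$ be the first $k$ with $\delta_k>\nu$, or $\lfloor T/\epsilon\rfloor$ if that is smaller. Then $\delta_k\lesssim\nu$ for all $k\le K$, so all these configurations are near. Finally put
\[
Y_1=d^{-1/2}\log^2d,\qquad Y_2=d^{-1/2}\log^4d .
\]

\subsubsection*{Step 1: The total energy of the oscillation}

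By \eqref{eq:scales}, $-2+c\le y_k\le C$ for $k\le K$. Summing \eqref{eq:y} and using $\bar\gamma\ge c$ gives $\sum_{k<K}|v_k|^2\lesssim1$. Since $\rho_0\lesssim d^{-1/2}$, \eqref{eq:spread} then gives $\rho_k^\circ\lesssim d^{-1/2}$. With \eqref{eq:corr} we obtain
\begin{equation}\label{eq:energy}
\sum_{k<K}\alpha_k^2\lesssim1,\qquad\rho_k\lesssim\alpha_k\quad(k\le K).
\end{equation}

\subsubsection*{Step 2: The sharpness does not overshoot}

We show that, outside another event of probability $\exp(-c\log^2d)$,
\begin{equation}\label{eq:overshoot}
y_k\le Y_1\quad\text{for all }k\le K .
\end{equation}
Suppose $y_n>Y_1$ for some $n\le K$. We have $y_0<0$, and by \eqref{eq:y} the variable $y$ rises by at most $C/d$ per step. So for $n_1=\lfloor cY_1d\rfloor$ we have $n\ge2n_1$ and $y_k\ge Y_1/2$ on $[n-2n_1,n]$.

Let $I=[n-2n_1,n-n_1]$, and suppose $|v_k|>d^{-2/3}$ for some $k\in I$. The error in \eqref{eq:v} is $O(\nu^3)=o(Y_1d^{-2/3})$. Hence $|v|$ grows by a factor of at least $1+Y_1/4$ at every step from $k$ to $n$. This gives $|v_n|\ge d^{-2/3}\exp(c\log^4d)$, contradicting \eqref{eq:scales}.

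Thus $|v_k|\le d^{-2/3}$ on $I$. By \eqref{eq:corr}, \eqref{eq:what} and \eqref{eq:energy}, there is a constant $C_*$ such that, for all $k,l\in I$ with $|k-l|\le\sqrt d$,
\[
\|\theta^k\|_\op\le C_*d^{-1/2},\qquad\eta h_k\ge2+Y_1/3,\qquad\|w^l-w^k\|_4\le C_*d^{-1/2}.
\]
Lemma \ref{lem:escape} says that, given the past, such behavior persists through a block of $\lfloor c_*\sqrt d\rfloor$ steps with probability at most $1-c_*$. The interval $I$ contains at least $c\log^2d$ consecutive blocks. A union bound over $n$ proves \eqref{eq:overshoot}.

\subsubsection*{Step 3: The oscillation is small and occurs only at the threshold}

Choose $C_1\ge1$ so large that $|v_0|^2<C_1/d$ and that, by \eqref{eq:y}, $|v_k|^2\ge C_1/d$ implies $y_{k+1}\le y_k-c|v_k|^2$. Consider a maximal run of consecutive indices $k\le K$ with $|v_k|^2\ge C_1/d$. By \eqref{eq:v}, $|v|\lesssim d^{-1/2}$ at its first index, and $|v_{k+1}|\le(|1+y_k|+d^{-1/2})|v_k|$ along it. With \eqref{eq:overshoot}, this gives
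\[
|v_{k+1}|^2-|v_k|^2\le CY_1|v_k|^2\,\mathbf 1\{y_k>-d^{-1/2}\}.
\]
Since $y$ decreases along the run, the indicator equals one on an initial segment. Over that segment, $c\sum|v_k|^2$ is at most the total decrease of $y$, which is at most $Y_1+d^{-1/2}+C\nu^2\lesssim Y_1$. Therefore
\begin{equation}\label{eq:amp}
\alpha_k\lesssim Y_1\quad\text{for all }k\le K .
\end{equation}

It follows that $|y_{k+1}-y_k|\lesssim Y_1^2$, and $\sqrt d\,Y_1^2=Y_2$. So there is a constant $C_2$ with the following property. If $k\ge\sqrt d$ and $y_k\le-C_2Y_2$, then $|1+y|\le1-Y_2$ during the preceding $\lfloor\sqrt d\rfloor$ steps. For such $k$, \eqref{eq:v} gives $|v_k|\lesssim(1-Y_2)^{\lfloor\sqrt d\rfloor}+\nu^3/Y_2\lesssim d^{-17/20}$. Using \eqref{eq:amp} for $k<\sqrt d$, we conclude that
\begin{equation}\label{eq:compl}
\sum_{k<K}\ell_k\,\mathbf 1\{y_k\le-C_2Y_2\}\lesssim\sqrt d\,Y_1^2+d^{-7/10}\lesssim Y_2 .
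\end{equation}

\subsubsection*{Step 4: Identification of the multiplier}

Define
\[
\omega_k=\sum_{l<k}\ell_l-\int_0^{k\epsilon}\mu_s\,{\rm d}s,\qquad Z_k=\hat w^k-\bar w^{k\epsilon}+\omega_k\bar G^k .
\]
By \eqref{eq:corr} and \eqref{eq:amp},
\begin{equation}\label{eq:dev}
\Delta^k=Z_k-\omega_k\bar G^k+O_4(Y_1),\qquad|\omega_{k+1}-\omega_k|\lesssim Y_1^2 .
\end{equation}
Compare \eqref{eq:what} with $\ddt\bar w=-\bar F-\mu\bar G$. In $Z_{k+1}-Z_k$ the main terms cancel, leaving $\omega_{k+1}(\bar G^{k+1}-\bar G^k)+O_4(\rho_k^2\delta_k)$. By \eqref{eq:energy} and \eqref{eq:dev},
\begin{equation}\label{eq:Z}
\|Z_{k+1}-Z_k\|_4\lesssim\alpha_k^2\big(\|Z_k\|_4+|\omega_k|+Y_1\big).
\end{equation}

It remains to bound $\omega$ in terms of $Z$. Since $|\bar\theta_i|\asymp1$, \eqref{eq:an} gives $a_0(w_i)=a_0(\bar w_i)+\nabla a_0(\bar w_i)\cdot\Delta_i+O(|\Delta_i|^2)$ for every $i$. With \eqref{eq:ev}, this yields $h=\bar a_0^2+\av{\bar G\cdot\Delta}+O(Y_1)$. Hence
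\begin{equation}\label{eq:yomega}
y_k=\eta H(X_{k\epsilon})-2-\eta\|\bar G^k\|_2^2\,\omega_k+O(\|Z_k\|_4+Y_1).
\end{equation}
Fix $n\le K$ and let $\mathsf z_n=Y_2+\max_{k\le n}\|Z_k\|_4$. For a large constant $C_3$ and $k<n$, \eqref{eq:yomega} has two consequences.
\begin{itemize}
\item If $\omega_k\ge C_3\mathsf z_n$, then $y_k\le-C_2Y_2$, because $\eta H\le2$. By \eqref{eq:compl}, all such steps together increase $\omega$ by at most $CY_2$.
\item If $\omega_k\le-C_3\mathsf z_n$, then $\eta H(X_{k\epsilon})\le2-Y_2$, because $y_k\le Y_1$. So $\mu$ vanishes on $[k\epsilon,(k+1)\epsilon]$, and $\omega_{k+1}\ge\omega_k$.
\end{itemize}
As $\omega_0=0$ and its steps are $O(Y_1^2)$, we get $|\omega_n|\lesssim\mathsf z_n$. Now \eqref{eq:Z} gives $\mathsf z_{n+1}\le(1+C\alpha_n^2)\mathsf z_n$. Since $\mathsf z_0\lesssim Y_2$, \eqref{eq:energy} and \eqref{eq:dev} imply
\begin{equation}\label{eq:final}
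\delta_k+|\omega_k|\lesssim Y_2\quad\text{for all }k\le K .
\end{equation}
In particular $\delta_K<\nu$, and so $K=\lfloor T/\epsilon\rfloor$.

\subsubsection*{Step 5: Claims \ref{B1}--\ref{B3}}

The first part of \ref{B1} is \eqref{eq:final}. The second follows from \eqref{eq:compare} below, applied to the bounded function $w_i\mapsto\mathbb P\{u_i>0\}$. Claim \ref{B2} follows from Lemma \ref{lem:hess} and Weyl's inequality, since $\rho_k\lesssim Y_1$ and $|h_k-H(X_t)|\lesssim Y_2$.

For \ref{B3}, note that $o_k=\sqrt d\,v_k$ and $\sqrt d\,Y_1Y_2=\err$. The recursion for $o_k$ follows from \eqref{eq:v}, and the formula for ${\rm RecErr}$ from Lemma \ref{lem:static}(c). Finally $\frac\epsilon2|o_l|^2=H(X_{l\epsilon})\ell_l$. Summation by parts and \eqref{eq:final} show that the sum of these terms is $\int_0^tH\mu\,{\rm d}s+O(Y_2)$, and $H\mu=2\mu/\eta$. \qed

\subsection{Proofs of auxiliary lemmas}

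\begin{lem}[Control of the population gradient]\label{lem:static}
Let $w$ be near, and let $M=d\av{a_1\theta\theta^\top}$. The following hold with either value of $\beta$ in the definitions of $\nabla$, $\bar g$, $\bar\gamma$ and $\bar F$.
\begin{enumerate}[label=\rm(\alph*)]
\item Uniformly in $e$, the arrays
\[
\theta\cdot e,\quad a_0-\bar a_0,\quad a_1-\bar a_1,\quad\nabla a_0-\bar g,\quad\nabla_\theta a_0\cdot e,\quad|\nabla a_0|^2-\bar\gamma
\]
are $O_4(\delta)$. Moreover \eqref{eq:scales} holds, and
\[
|v-\bar a_0\av\theta|\lesssim\rho\delta,\qquad\|\nabla_\theta a_0-\bar a_2S\theta\|_\op\lesssim\delta^2,\qquad\|M-\bar M\|_\Fr\lesssim d\rho\delta .
\]
\item We have $\nabla L=d\,[a_0v+(\theta\cdot v)\nabla a_0]+F$, where
\[
|F_i|\lesssim d\rho^2|\theta_i|,\qquad\|F-\bar F\|_4\lesssim d\rho^2\delta,\qquad
F_\theta=d\bar a_1^2\big(\av{\theta\theta^\top}S+S\av{\theta\theta^\top}\big)\theta+O_\op(\rho).
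\]
\item We have ${\rm RecErr}(w)=\frac d2|v|^2+R(X_t)+O(\sqrt d\,\rho\delta)$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a constant $c_0>0$ below $\min_i|\bar\theta_i|/2$. Call neuron $i$ \emph{good} if $|\Delta_i|\le c_0$, and \emph{bad} otherwise. A bad neuron has $1+|w_i|\lesssim|\Delta_i|\lesssim|\Delta_i|^2$. Therefore
\begin{equation}\label{eq:bad}
\|(1+|w|)\mathbf 1_{\rm bad}\|_4\lesssim\delta,\qquad\|(1+|w|)\mathbf 1_{\rm bad}\|_2\lesssim\delta^2 .
\end{equation}
Suppose a function $\varphi$ is bounded by $\Lambda(1+|\cdot|)$ everywhere and is $\Lambda$-Lipschitz within distance $c_0$ of $\bar w_i$. Treating good and bad neurons separately gives
\begin{equation}\label{eq:compare}
|\varphi(w_i)-\varphi(\bar w_i)|\lesssim\Lambda|\Delta_i| .
\end{equation}

\paragraph{Step 1: Claim (a).}
The $O_4(\delta)$ bounds follow from \eqref{eq:an}, \eqref{eq:ev} and \eqref{eq:compare}. Next, $v-\bar a_0\av\theta=\av{(a_0-\bar a_0)\theta}=O(\rho\delta)$. Together with $|v|\le\|a_0\|_2\|\theta\|_\op$, these bounds give \eqref{eq:scales}. The array $(a_2-\bar a_2)S\theta\cdot e$ is a product of two $O_4(\delta)$ arrays on good neurons, and it is controlled by \eqref{eq:bad} on bad ones. Finally,
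\[
M-\bar M=d\av{(a_1\theta-\bar a_1\bar\theta)\theta^\top}+d\bar a_1\av{\bar\theta\Delta_\theta^\top}+\bar a_1D_t\big(d\av{\xi\xi^\top}-I\big)D_t ,
\]
and each term has Frobenius norm $O(d\rho\delta)$.

\paragraph{Step 2: Decomposition of the gradient.}
Let $\varsigma_j=\sigma(u_j)-a_0(w_j)-a_1(w_j)\,\theta_j\cdot z$. This is the part of $\sigma(u_j)$ of Hermite degree at least two. We have the orthogonal decomposition
\begin{equation}\label{eq:chaos}
\Res(z)=dv+(M-I)z+d\av{\theta\varsigma}.
\end{equation}
Insert it into $\E\sg$. The first term gives $d\,[a_0v+(\theta\cdot v)\nabla a_0]$. Let $F^{(1)}$ be the contribution of the second term plus $2\lambda\theta$, and let $F^{(2)}$ be that of the third. Then $F=F^{(1)}+F^{(2)}$.

The centered residual $\tilde\Res=\Res-dv$ has Jacobian $d\av{\sigma'(u)\theta\theta^\top}-I$, of norm $O(d\rho^2)$. So $e\cdot\tilde\Res$ is sub-Gaussian with norm $O(d\rho^2)$ for every $e$. Since ${\rm Var}\,\sigma(u_i)\lesssim|\theta_i|^2$, the Cauchy--Schwarz inequality gives $|F_i|\lesssim d\rho^2|\theta_i|$.

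\paragraph{Step 3: The linear part.}
By Stein's lemma, $F_i^{(1)}=P(w_i;M)$, where $P(w;M)$ is the gradient in $w$ of $a_1(w)\,\theta^\top(M-I)S\theta+\lambda|\theta|^2$ at fixed $M$. Note that $\|M\|_\op\lesssim d\rho^2$. We make three comparisons:
\begin{itemize}
\item By \eqref{eq:compare}, $P(w;M)-P(\bar w;M)=O_4(d\rho^2\delta)$.
\item By \eqref{eq:ev}, $\|J\bar\theta\|_4\lesssim d^{-1/2}\|J\|_\Fr$ for every matrix $J$. Hence $P(\bar w;M)-P(\bar w;\bar M)=O_4(\sqrt d\,\rho\delta)$.
\item By \eqref{eq:ev} again, $P(\bar w;\bar M)-\bar F=O_4(\delta)$.
\end{itemize}
Thus $\|F^{(1)}-\bar F\|_4\lesssim d\rho^2\delta$. Explicitly,
\[
F^{(1)}_\theta=a_1(MS+SM)\theta+\big[a_3\,\theta^\top(M-I)S\theta-2a_1\big]S\theta+2\lambda\theta .
\]
The same three comparisons show that the bracket is a bounded constant plus $O_4(d\rho^2\delta)$. Also $\|M-d\bar a_1\av{\theta\theta^\top}\|_\op\lesssim d\rho\delta^2$, by H\"older's inequality. Replace $a_1$ by $\bar a_1$, the bracket by its constant, and $M$ by $d\bar a_1\av{\theta\theta^\top}$. The total cost is $O_\op(d\rho^2\delta^2)=O_\op(\rho)$. So $F^{(1)}_\theta$ has the form claimed for $F_\theta$.

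\paragraph{Step 4: The nonlinear part.}
To finish (b), we show that $\|F^{(2)}\|_4\lesssim\rho$. Neurons with $\theta=0$ contribute nothing. Writing $\av\cdot_j$ for the average over $j$,
\[
F_i^{(2)}=d\,\big\langle\E[\sigma(u_i)\varsigma_j]\,\theta_j+(\theta_i\cdot\theta_j)\,\E[\sigma'(u_i)\varsigma_j\,(z,\beta)]\big\rangle_j .
\]
Let $g_i=\theta_i\cdot z/\sqrt{q_i}$ and $\varrho=\E[g_ig_j]$. Since $\E\varsigma_j^2\lesssim|\theta_j|^2$, the Hermite expansion gives
\[
|\E[\varphi(g_i)\varsigma_j]|\lesssim\varrho^2|\theta_j|\sqrt{{\rm Var}\,\varphi(g)}
\]
for every square-integrable $\varphi$. Write $z=g_iS\theta_i/\sqrt{q_i}+z^\perp$, with $z^\perp$ independent of $g_i$. Stein's lemma in $z^\perp$ gives
\[
\E[\sigma'(u_i)\varsigma_jz^\perp]={\rm Cov}\big(\sigma'(u_i),\sigma'(u_j)\big)\Big(S\theta_j-\varrho\sqrt{q_j/q_i}\,S\theta_i\Big),
\]
and the covariance is $O(|\varrho|)$. Therefore
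\[
\E[\sigma(u_i)\varsigma_j]=O(\varrho^2|\theta_i||\theta_j|),\qquad
\E[\sigma'(u_i)\varsigma_j\,(z,\beta)]=O(|\varrho|)\,S\theta_j+O(\varrho^2|\theta_j|),
\]
where the coefficient of $S\theta_j$ is a scalar. Put $\vartheta_i=\theta_i/|\theta_i|^{1/2}$ and $\Xi_{ij}=(\vartheta_i\cdot\vartheta_j)^2+(\vartheta_i\cdot S\vartheta_j)^2$. Both $\varrho^2|\theta_i||\theta_j|$ and $|\varrho||\theta_i\cdot\theta_j|$ are $O(\Xi_{ij})$. The Cauchy--Schwarz inequality in $j$ now gives
\[
|F_i^{(2)}|\lesssim d\rho\,\av{\Xi_{ij}^2}_j^{1/2}.
\]

Let $\tilde\vartheta=\vartheta-\bar\vartheta$. Then $|\tilde\vartheta_i|\lesssim\min\{|\Delta_i|,|\Delta_i|^{1/2}\}$, so $\|\tilde\vartheta\|_4\lesssim\delta$ and $\|\tilde\vartheta\|_8\lesssim\delta^{1/2}$. By \eqref{eq:ev}, $\|\bar\vartheta\cdot e\|_4\lesssim d^{-1/2}$. As $\bar\vartheta$ is bounded, this implies $\|\bar\vartheta\cdot e\|_8\lesssim d^{-1/4}$. For $J\in\{I,S\}$, write
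\[
\vartheta_i\cdot J\vartheta_j=\vartheta_i\cdot J\bar\vartheta_j+\bar\vartheta_i\cdot J\tilde\vartheta_j+\tilde\vartheta_i\cdot J\tilde\vartheta_j .
\]
Take the $L^4$ norm in $j$ and then the $L^8$ norm in $i$. For the middle term, exchange the two norms by Minkowski's inequality. The result is $O(d^{-1/2}+d^{-1/4}\delta+\delta^{3/2})=O(d^{-1/2})$. Hence $\av{\Xi_{ij}^2}_j^{1/2}=O_4(1/d)$, and $\|F^{(2)}\|_4\lesssim\rho$.

\paragraph{Step 5: Claim (c).}
By \eqref{eq:chaos},
\[
{\rm RecErr}(w)=\frac d2|v|^2+\frac1{2d}\|(M-I)S^{1/2}\|_\Fr^2+\frac d2\big\langle\av{(\theta_i\cdot\theta_j)\,\E[\varsigma_i\varsigma_j]}_j\big\rangle_i .
\]
The second term is $R(X_t)+O(\sqrt d\,\rho\delta)$, by (a). The third is $O(\rho)$, because $\E[\varsigma_i\varsigma_j]=O(\Xi_{ij})$.
\end{proof}

\begin{lem}[Control of the batch noise]\label{lem:noise}
If $w^k$ is near, then \eqref{eq:noise} holds with conditional probability at least $1-\exp(-c\log^2d)$.
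\end{lem}

\begin{proof}
Substitute $\Res=dv+\tilde\Res$ in $\sg_i$. The term $d\sigma(u_i)v$ is a fixed vector of length $O(d\rho)$ times a scalar, which after centering is sub-Gaussian with norm $O(|\theta_i|)$. Every coordinate of the remaining terms is sub-exponential with norm $O\big(d|\theta_i\cdot v|+d\rho^2(1+|w_i|)\big)$. Apply Bernstein's inequality and a union bound over neurons and coordinates. Since $\rho\le\sqrt d\rho^2$, with the stated probability
\[
|\nn_i|\lesssim\sqrt{d/B}\,\log d\,\big(|\theta_i\cdot v|+\rho^2(1+|w_i|)\big)\quad\text{for all }i .
\]
The prefactor is at most $\log d/d$. The bracket is both $O(\alpha(1+|w_i|))$ and $O_4(\delta^2)$.
\end{proof}

\begin{lem}[Control of one step]\label{lem:step}
A near configuration satisfies \eqref{eq:corr}. If $w^k$ is near and \eqref{eq:noise} holds, then $\|w^{k+1}-w^k\|_4\lesssim\alpha_k$ and \eqref{eq:v}--\eqref{eq:spread} hold.
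\end{lem}

\begin{proof}
We drop the index $k$, mark step $k+1$ with a prime, and write $\partial A=A'-A$. Good and bad neurons are those of step $k$. We use Lemma \ref{lem:static}(a) throughout. It gives
\begin{equation}\label{eq:Gamma}
\Gamma(x)=\bar a_0x+O_4(\delta|x|),\qquad U:=\hat\theta-\av{\hat\theta}=\theta-\av\theta+O_4(\alpha\delta),
\end{equation}
which proves \eqref{eq:corr}.

\paragraph{Step 1: The mean activations.}
By Lemma \ref{lem:static}(b), $\|F\|_4\lesssim1$ and
\begin{equation}\label{eq:dw}
\partial w=-\eta a_0v-\eta(\theta\cdot v)\nabla a_0-\epsilon F+\nn .
\end{equation}
Hence
\begin{equation}\label{eq:dw2}
|\partial w_i|\lesssim\alpha(1+|w_i|),\qquad\partial w=-\eta\bar a_0v+O_4(\alpha\delta).
\end{equation}
We claim that
\begin{equation}\label{eq:da}
\partial a_0=O_4(\alpha\delta),\qquad
\partial a_0=-\eta\,\theta\cdot(\bar a_0\bar a_2Sv+\bar\gamma v)+\tfrac12\eta^2\bar a_0^2\bar a_2\,v^\top Sv+O_2(1/d).
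\end{equation}
On bad neurons, $\partial a_0$ and the explicit terms are $O(\alpha(1+|w_i|))$, so \eqref{eq:bad} covers them. On good neurons, \eqref{eq:dw2} shows that $\partial b$ and $\partial q=2\theta^\top S\partial\theta+\partial\theta^\top S\partial\theta$ are $O_4(\alpha\delta)$. This gives the first claim. A Taylor expansion in $(q,b)$ gives, on good neurons,
\begin{align*}
\partial a_0&=\nabla a_0\cdot\partial w+\tfrac12a_2\,\partial\theta^\top S\partial\theta+O_2(\alpha^2\delta^2)\\
&=-\eta a_0a_2\,\theta\cdot Sv-\eta|\nabla a_0|^2\,\theta\cdot v+\tfrac12\eta^2\bar a_0^2a_2\,v^\top Sv+O_2(1/d).
\end{align*}
Replacing the coefficients by their barred values costs $O_2(\alpha\delta^2)$. This proves \eqref{eq:da}.

\paragraph{Step 2: Proof of \eqref{eq:v} and \eqref{eq:y}.}
We have $\partial v=\av{a_0\,\partial\theta}+\av{(\partial a_0)\theta'}$. The second average is $O(\alpha\delta\rho)$, since $\|\theta'\|_\op\lesssim\rho$. In the first average, the four terms of \eqref{eq:dw} contribute
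\[
-\eta hv,\qquad O(\|\theta\cdot v\|_2\,\delta),\qquad O(\epsilon\|F_\theta\|_\op)=O(\rho^3),\qquad O(d^{-3/2}).
\]
Thus
\begin{equation}\label{eq:v2}
v'=(1-\eta h)v+O(\rho^2\delta).
\end{equation}
Since $y=\eta h-2+O(|v|^2)$, this proves \eqref{eq:v}.

Next, $\partial h=2\bar a_0\av{\partial a_0}+O(\alpha\delta^2)$, and in particular $|\partial h|\lesssim\alpha\delta$. Using \eqref{eq:da} and $\av\theta=v/\bar a_0+O(\rho\delta)$,
\[
\partial h=-2\eta\bar\gamma|v|^2+\eta\bar a_0\bar a_2(\eta\bar a_0^2-2)\,v^\top Sv+O(1/d).
\]
By \eqref{eq:v2}, $\partial(v^\top Sv)=\eta\bar a_0^2(\eta\bar a_0^2-2)\,v^\top Sv+O(1/d)$. The ratio $\bar a_2/\bar a_0$ changes by $O(1/d)$ in one step. The terms in $v^\top Sv$ therefore cancel in $\partial y$, which proves \eqref{eq:y}.

\paragraph{Step 3: Proof of \eqref{eq:what}.}
Let $\hat v=v'/h'$ and $\tilde v=v'/h'-v/h+\eta v$. By Step 2, $|\hat v|\lesssim\alpha$ and $|\tilde v|\lesssim\rho^2\delta$. The first two terms of \eqref{eq:dw} add up to $-\eta\Gamma(v)-\eta(\av\theta\cdot v)\nabla a_0$. Since $\Gamma$ is linear, we obtain the exact identity
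\begin{equation}\label{eq:dwhat}
\partial\hat w=-\eta(\av\theta\cdot v)\nabla a_0-\epsilon F+\nn-\Gamma(\tilde v)-E_1-E_2-E_3,
\end{equation}
where $E_1+E_2+E_3=(\Gamma'-\Gamma)(\hat v)$ is split as
\[
E_1=(\partial a_0)\hat v,\qquad
E_2=\big((\partial\theta-\av{\partial\theta})\cdot\hat v\big)\nabla a_0,\qquad
E_3=\big((\theta'-\av{\theta'})\cdot\hat v\big)\,\partial\nabla a_0 .
\]
By \eqref{eq:an}, $|\partial\nabla a_0|\lesssim\min\{1,|\partial w_i|/|\theta_i'|\}$ at neuron $i$. As $|\av{\theta'}|\lesssim\alpha$, it follows that
\begin{equation}\label{eq:E3}
|E_3|\lesssim\alpha\,\big|(\theta'-\av{\theta'})\cdot\hat v\big|\,\mathbf 1_{\rm good}+\alpha^2(1+|w|)\,\mathbf 1_{\rm bad}.
\end{equation}
By \eqref{eq:bad}, \eqref{eq:dw2}, \eqref{eq:da} and \eqref{eq:E3}, each of $E_1,E_2,E_3$ is $O_4(\alpha^2\delta)$. The arrays $\nn$, $\Gamma(\tilde v)$ and $\epsilon(F-\bar F)$ are $O_4(\rho^2\delta)$. Finally $\eta(\av\theta\cdot v)\nabla a_0=\ell\bar G+O_4(\rho^2\delta)$. This proves \eqref{eq:what}.

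\paragraph{Step 4: Proof of \eqref{eq:spread}.}
Call an array \emph{negligible} if its $\theta$-part is a constant array plus $O_\op(\alpha^2\rho^\circ)$. Constant arrays do not affect $U$. By \eqref{eq:corr} and \eqref{eq:Gamma},
\[
\delta^4\le d^{-3/2}\le\alpha^2\rho^\circ,\qquad\epsilon\rho\lesssim\alpha^2\rho^\circ,\qquad\|\theta-\av\theta\|_\op\lesssim\rho^\circ .
\]
All terms of \eqref{eq:dwhat} other than $\epsilon F$ are negligible:
\begin{itemize}
\item The first term has $\theta$-part $-\eta(\av\theta\cdot v)\bar a_2S\theta+O_\op(\delta^4)$, and $|\av\theta\cdot v|\lesssim\alpha^2$.
\item We have $\nn=O_4(d^{-3/2})$ and $\Gamma(\tilde v)=\bar a_0\tilde v+O_4(\delta^4)$.
\item By \eqref{eq:da}, $\partial a_0$ is a constant plus $O_2(\alpha\rho^\circ)$. This covers $E_1$.
\item Each $(E_2)_\theta\cdot e$ is the product of an $O_4(\alpha^2\delta)$ array and an $O_4(\delta)$ array.
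\item By \eqref{eq:dw2}, $\|\theta'-\av{\theta'}\|_\op\lesssim\rho^\circ$. So \eqref{eq:bad} and \eqref{eq:E3} give $\|E_3\|_2\lesssim\alpha^2\rho^\circ+\alpha^2\delta^2$.
\end{itemize}
Let $V=\av{UU^\top}$. By \eqref{eq:Gamma}, $\|\av{\theta\theta^\top}-V\|_\op\lesssim\alpha^2$. The formula for $F_\theta$ in Lemma \ref{lem:static}(b) now yields
\[
U'=\big(I-\eta\bar a_1^2(VS+SV)\big)U+O_\op(\alpha^2\rho^\circ).
\]
By Lemma \ref{lem:matrix}, the first term has operator norm at most $\|U\|_\op(1+C\|U\|_\op^4)$. Since $\|U\|_\op^4\lesssim\delta^4\le\alpha^2$, this proves \eqref{eq:spread}.
\end{proof}

\begin{lem}[Control of the Hessian]\label{lem:hess}
The loss $L$ is twice continuously differentiable where no $\theta_i$ vanishes. If moreover $\|w\|_2\lesssim1$, then for every direction $A$,
\[
\epsilon\nabla^2L(w)[A,A]=\eta\,|\av{a_0A_\theta}|^2+O(\rho\|A\|_2^2).
\]
In other words, $\epsilon\nabla^2L=\eta h\Pi+O(\rho)$, where $\Pi A=a_0\av{a_0A_\theta}/h$ is an orthogonal projection of rank $d$. The integrated form of this estimate holds along every segment of bounded configurations.
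\end{lem}

\begin{proof}
Suppose first that $\sigma$ is smooth. Let $\dot u_i=A_i\cdot(z,1)$. Then
\[
\nabla^2L[A,A]=d\,\E\big|\av{A_\theta\sigma(u)+\theta\sigma'(u)\dot u}\big|^2
+\big\langle\E\big[2(A_\theta\cdot\Res)\sigma'(u)\dot u+(\theta\cdot\Res)\sigma''(u)\dot u^2\big]\big\rangle+2\lambda\|A_\theta\|_2^2 .
\]
The Gaussian Poincar\'e inequality, applied to each coordinate, gives
\[
\E\big|\av{A_\theta(\sigma(u)-a_0)}\big|^2\lesssim\E\|\av{\sigma'(u)A_\theta\theta^\top}\|_\Fr^2\lesssim\rho^2\|A\|_2^2 .
\]
Also $\E|\av{\theta\sigma'(u)\dot u}|^2\lesssim\rho^2\|A\|_2^2$. So the first term equals $d|\av{a_0A_\theta}|^2+O(d\rho\|A\|_2^2)$.

For the second term, $e\cdot\Res$ has sub-Gaussian norm $O(d|v|+d\rho^2)=O(d\rho)$, and the Jacobian of $\Res$ has norm $O(d\rho)$. With $\varphi=(\theta_i\cdot\Res)\dot u_i^2$, integration by parts gives
\[
\E[\varphi\,\sigma''(u_i)]=q_i^{-1}\,\E\big[\sigma'(u_i)\,(\varphi\,\theta_i\cdot z-S\theta_i\cdot\nabla_z\varphi)\big]=O(d\rho|A_i|^2).
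\]
Thus the second term is $O(d\rho\|A\|_2^2)$.

After this integration by parts, the formula involves only $\sigma$ and $\sigma'$. For general $\sigma$ it is continuous in $w$ where no $\theta_i$ vanishes, and it is there the bounded limit of the formulas for mollified activations. The mollified gradients converge everywhere, which gives the statement on segments.
\end{proof}

\begin{lem}[Escape from the unstable region]\label{lem:escape}
For every constant $C_*$ there is $c_*>0$ with the following property. Let $w^*$ be a configuration with $\delta\le\nu$, $\|\theta^*\|_\op\le C_*d^{-1/2}$ and $\eta h^*\ge2+Y_1/3$. Let
\[
\mathcal Q=\big\{w:\ \|w-w^*\|_4\le C_*d^{-1/2},\ |v(w)|\le d^{-2/3}\big\}.
\]
Then SGD started at $w^*$ stays in $\mathcal Q$ for $n_*=\lfloor c_*\sqrt d\rfloor$ steps with probability at most $1-c_*$.
\end{lem}

\begin{proof}
We may assume $w^*\in\mathcal Q$. Every $w\in\mathcal Q$ is near and has $\rho\lesssim d^{-1/2}$. Let $a^*=a_0(w^*)$, and let $\Pi$ be the projection of Lemma \ref{lem:hess} at $w^*$.

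\paragraph{Step 1: The noise.}
We show that one step from any $w\in\mathcal Q$ satisfies
\begin{equation}\label{eq:moments}
\E\|\nn\|_2^4\lesssim(dB)^{-2},\qquad\E\|\Pi\nn\|_2^2\gtrsim(dB)^{-1}.
\end{equation}
We have $\|\sigma(u)\|_2\lesssim1+|z|/\sqrt d$. Hence $|\Res|\lesssim\sqrt d+|z|$ and $\|\sg\|_2\lesssim\sqrt d\,(1+|z|^2/d)$. This gives the first bound.

For the second, it suffices to show that the vector $\av{a^*\sg_\theta}$ has total variance at least $cd$. Write
\[
\av{a^*\sg_\theta}=\varphi_1\Res+\varphi_2z,\qquad\varphi_1=\av{a^*\sigma(u)},\qquad\varphi_2=\av{a^*\sigma'(u)\,\theta\cdot\Res}.
\]
We have $\E\varphi_1=\bar a_0^2+o(1)$ and $\E\varphi_2^2\lesssim1$. The Poincar\'e inequality gives ${\rm Var}\,\varphi_1\lesssim1/d$. The last coordinate of Lemma \ref{lem:static}(b), with $\beta=1$, gives
\[
\E\varphi_2=\bar a_0\bar a_2\bar\tau+O(d\rho|v|+\delta)=\bar a_0\bar a_2\bar\tau+o(1).
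\]
Let $Q=\bar a_0^2(\bar M-I)+\bar a_0\bar a_2\bar\tau I$. Then
\[
\E[Qz\cdot\Res]=\tr\big(Q(M-I)S\big)=\tr\big(Q(\bar M-I)S\big)+o(d).
\]
Moreover $\E(Qz\cdot\Res)^2\lesssim d^2$ and ${\rm Var}(z^\top Qz)\lesssim d$. Therefore, by \ref{A4},
\[
\E\big[Qz\cdot\av{a^*\sg_\theta}\big]=\tr(Q^2S)+o(d)\gtrsim d .
\]
The vector $Qz$ is centered and $\E|Qz|^2\lesssim d$. The Cauchy--Schwarz inequality completes the proof of \eqref{eq:moments}.

\paragraph{Step 2: Two independent runs.}
Run SGD twice from $w^*$, independently, and let $\mathsf D_k$ be the difference of the two iterates. While both runs are in $\mathcal Q$, we have $\rho\lesssim d^{-1/2}$ and $\|a_0-a^*\|_2\lesssim d^{-1/2}$ on the segment joining them. Lemma \ref{lem:hess} then gives
\[
\mathsf D_{k+1}=\mathsf T\mathsf D_k+\mathsf R_k+\zeta_k,\qquad\mathsf T=I-\eta h^*\Pi,\qquad\|\mathsf R_k\|_2\lesssim d^{-1/2}\|\mathsf D_k\|_2 .
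\]
The $\zeta_k$ are martingale differences that satisfy \eqref{eq:moments} conditionally. Once a run has left $\mathcal Q$, we continue this recursion with $\mathsf R_k=0$ and with independent copies of $\zeta_0$.

The eigenvalues of $\mathsf T$ are $1$ and $-\Lambda$, where $\Lambda=\eta h^*-1\ge1+Y_1/3$. Put
\[
\mathsf M_n=\sum_{k<n}\mathsf T^{n-1-k}\zeta_k,\qquad\mathsf s_n^2=\frac1{dB}\sum_{k<n}\Lambda^{2k},
\]
and write $[A]_p=(\E\|A\|_2^p)^{1/p}$ for a random array. Orthogonality gives $[\mathsf M_n]_2\gtrsim\mathsf s_n$. Burkholder's inequality in Hilbert space gives $[\mathsf M_n]_4\lesssim\mathsf s_n$. Moreover
\[
[\mathsf D_n-\mathsf M_n]_4\lesssim d^{-1/2}\sum_{k<n}\Lambda^{n-k}[\mathsf D_k]_4,\qquad\Lambda^{n-k}\mathsf s_k\le\mathsf s_n .
\]
If $c_*$ is small, induction on $n\le n_*$ gives $[\mathsf D_n]_4\lesssim\mathsf s_n$ and $[\mathsf D_n-\mathsf M_n]_4\lesssim c_*\mathsf s_n$, and so $[\mathsf D_n]_2\gtrsim\mathsf s_n$. The implied constants do not depend on $c_*$.

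By the Paley--Zygmund inequality, $\|\mathsf D_{n_*}\|_2\ge c\,\mathsf s_{n_*}$ with probability at least a constant $c_1>0$. Since $B\le d^C$, we have $\mathsf s_{n_*}\ge d^{-C}\exp(c\log^2d)\to\infty$. So on this event one of the runs has left $\mathcal Q$. By independence, a single run stays in $\mathcal Q$ with probability at most $\sqrt{1-c_1}$, which is at most $1-c_*$ for small $c_*$.
\end{proof}

\section{Application to ReLU autoencoders}\label{sec:relu}

Let $\sigma(u)=\max\{u,0\}$ and $b_0=0$, and assume \ref{A1}. Fix $r_0>0$ with $r_0^2<2$ and $\eta\bar sr_0^2\le4\pi-c$. We consider two scenarios.
\begin{enumerate}[label=\textbf{[S.\arabic*]},ref={[S.\arabic*]}]
\item\label{S1} \emph{(Setting with trained biases)} $\beta=1$ and $\lambda=0$.
\item\label{S2} \emph{(Setting without biases)} $\beta=0$ and $\lambda\ge0$.
\end{enumerate}
With $\chi=b/\sqrt q$, we have
\[
a_0=\sqrt q\,\psi(\chi),\qquad a_1=\Phi(\chi)=:p,\qquad a_2=\phi(\chi)/\sqrt q,\qquad a_3=-\chi\phi(\chi)/q .
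\]
We write $m_j=pr_j^2$ for the gains. Then $pq=\frac1d\sum_js_jm_j$ and $H=pq\,\Upsilon(\chi)$. In the long-time bounds below, constants depend neither on $t$ nor on $d$.

\subsection{Setting with trained biases: Main result}

\begin{thm}\label{thm:sparse}
In setting \ref{S1}, the flow \eqref{eq:flow} exists for all times and satisfies \ref{A3}--\ref{A4} for every fixed $T$. There is $p_\infty>0$ such that, for almost every $t$,
\[
R(X_t)+\mu_t+|p_t-p_\infty|\le Ce^{-ct},\qquad p_\infty\le p_*(\eta\bar s).
\]
If $S=I$, then $p_\infty=p_*(\max\{\eta,\eta_c\})$, where $\eta_c\in(0,2\pi)$ depends only on $r_0$.
\end{thm}

\subsection{Setting without biases: Main result}

\begin{thm}\label{thm:nobias}
In setting \ref{S2}, the flow \eqref{eq:flow} exists for all times and satisfies \ref{A3}--\ref{A4} for every fixed $T$. Let $m_j^*=(1-\mu_*/\pi-2\lambda/s_j)_+$, where $\mu_*\ge0$ is the least number for which $\frac1d\sum_js_jm_j^*\le2\pi/\eta$. Then
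\[
\frac1d\sum_j(m_{j,t}-m_j^*)^2\le\frac Ct .
\]
If $\lambda=0$, the average of $R(X_s)+2\mu_s/\eta$ over $s\in[0,t]$ tends to $\frac{\bar s}2\big(1-\min\{1,2\pi/(\eta\bar s)\}^2\big)$ as $t\to\infty$.
\end{thm}

\subsection{Facts common to both settings}

Since $\psi'=\Phi$ and $\Phi$ is log-concave, $\psi$ is log-concave. That is,
\begin{equation}\label{eq:logconc}
\phi\psi\le\Phi^2 .
\end{equation}
Hence $\Upsilon'/\Upsilon=2\Phi/\psi-\phi/\Phi>0$. We have $\Upsilon(0)=1/\pi$ and $\Upsilon(+\infty)=\infty$. As $\chi\to-\infty$, $\psi\sim\Phi/|\chi|$ and $\chi^2\sim2\log(1/\Phi)$, so $\Upsilon\sim\Phi/(2\log(1/\Phi))$. This shows that $p_*$ is well defined and has the properties stated after \eqref{eq:pstar}.

On $\{q>0\}$ the functions $\mathcal L$ and $H$ are smooth and $\nabla H\ne0$. A smooth vector field projected onto a region with smooth boundary has a local absolutely continuous solution from every point of the region \cite{Cor83}. So \eqref{eq:flow} has a solution, which can be continued while it stays in a compact subset of $\{q>0\}$. It starts at $H(X_0)=\bar sr_0^2/(2\pi)\le2/\eta-c$. At almost every time with $\mu_t>0$ we have $\ddt H=0$. Therefore
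\begin{equation}\label{eq:dissip}
\ddt\mathcal L=-\|\dot X\|^2,\qquad\mu\le\frac{|\nabla H\cdot\nabla\mathcal L|}{\|\nabla H\|^2}.
\end{equation}

Finally, \ref{A3} and a lower bound $R\ge c$ imply \ref{A4}. Indeed \ref{A3} gives $a_0,a_2\asymp1$, and so $\gamma\ge c$. The numbers $x_j=a_0(m_j-1)+a_2\tau$ satisfy $\frac1d\sum_js_jr_j^2x_j=(a_0+a_2q)\tau$. Hence $\tau^2\lesssim\frac1d\sum_jx_j^2$, and then $R\lesssim\frac1d\sum_jx_j^2$.

\subsection{Setting with trained biases: Proof of Theorem \ref{thm:sparse}}

We work on the maximal interval on which the solution exists and $R>0$. The task is to rule out two failures: some gains could vanish, or the bias could escape to $-\infty$.

\paragraph{Step 1: The total gain.}
By \eqref{eq:dissip}, $R\le R(X_0)=\frac{\bar s}2(1-r_0^2/2)^2$ and $\int\|\dot X\|^2\,{\rm d}t\le R(X_0)$. The Cauchy--Schwarz inequality gives $|pq-\bar s|\le\sqrt{2\bar sR}\le\bar s(1-r_0^2/2)$. Hence
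\[
pq\asymp1,\qquad\|r\|^2\asymp q\gtrsim1 .
\]

\paragraph{Step 2: No gain vanishes.}
By \eqref{eq:coord},
\begin{equation}\label{eq:logistic}
\dot r_j=s_jr_j(A-2p^2r_j^2),\qquad A=2p-a_3\tau-2\mu a_0a_2 .
\end{equation}
In particular $r_j$ stays positive. Multiply by $r_j$, average over $j$, and use $\frac1d\sum_js_jr_j^4\ge q^2/\bar s$. This gives
\[
A\ge\frac{2p^2q}{\bar s}-\frac{\|r\|\|\dot r\|}q\ge\frac cq-\frac{C\|\dot X\|}{\sqrt q}.
\]
The ratio $f_j=\|r\|^2/r_j^2$ therefore satisfies
\[
\dot f_j=\Big(2\ddt\log\|r\|-2s_jA\Big)f_j+4s_jp^2\|r\|^2\le\Big(C\|\dot X\|^2-\frac cq\Big)f_j+\frac Cq .
\]
Above a constant level, $\dot f_j\le C\|\dot X\|^2f_j$. By Step 1, $f_j$ stays bounded. Thus $r_j^2\gtrsim q$ for all $j$.

\paragraph{Step 3: A gradient inequality.}
Use the equation for $\dot b$ to eliminate $\mu$ from $A$. Since $a_2^2/p-a_3=\phi\psi/(pq)$, equation \eqref{eq:logistic} becomes
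\begin{equation}\label{eq:gain}
m_j-1=\frac{\phi\psi}{2p^2}\,\frac\tau q+\frac{\phi}{2p^2\sqrt q}\,\dot b-\frac{\dot r_j}{2ps_jr_j}.
\end{equation}
Average \eqref{eq:gain} with the probability weights $s_jr_j^2/(dq)$. The left side becomes $\tau/q$. By \eqref{eq:logconc}, the coefficient of $\tau/q$ on the right is at most $1/2$. Hence $|\tau|/q\lesssim(1+\phi/p)\sqrt q\,\|\dot X\|$. Insert this into \eqref{eq:gain} and use Step 2. The Gaussian tail bound $\phi/p\lesssim\sqrt{\log(2/p)}$ then gives
\[
\sqrt R\lesssim\sqrt{q\log(2+q)}\;\|\dot X\| .
\]

\paragraph{Step 4: Convergence.}
By \eqref{eq:dissip}, Step 3 and the bound $|\dot q|\lesssim\sqrt q\,\|\dot X\|$,
\[
-\ddt\sqrt R=\frac{\|\dot X\|^2}{2\sqrt R}\gtrsim\frac{\|\dot X\|}{\sqrt{q\log(2+q)}}\gtrsim\Big|\ddt\sqrt{\log(2+q)}\Big| .
\]
So $q\lesssim1$. It follows that $R\lesssim-\dot R$ and $\|\dot X\|\lesssim-\ddt\sqrt R$. In particular $b$ is bounded, and $a_0,p,a_2\asymp1$.

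Since $\frac1d\sum_jm_j^2\lesssim1$, \eqref{eq:dissip} gives $|\tau|+\mu\lesssim\frac1d\sum_jm_j|m_j-1|\lesssim\sqrt R$. Then $A\lesssim1$, and \eqref{eq:logistic} gives $r_j\lesssim1$. In turn $\|\dot X\|^2\lesssim R$. Altogether,
\[
R(X_0)e^{-Ct}\le R(X_t)\le R(X_0)e^{-ct}.
\]
The solution is therefore global, and \ref{A3}--\ref{A4} hold. Also $\int_t^\infty\|\dot X\|\,{\rm d}s\lesssim\sqrt{R(X_t)}$, so $X_t$ converges exponentially fast. In the limit all gains equal one, and $pq=\bar s$. The constraint then reads $\bar s\,\Upsilon(\chi_\infty)\le2/\eta$, which is $p_\infty\le p_*(\eta\bar s)$.

\paragraph{Step 5: Whitened data.}
Let $S=I$. By \eqref{eq:logistic} all $r_j$ have a common value $r$. The common gain $m=r^2\Phi(b/r)$ stays below one, because $R>0$. In the variables $(r,b)$,
\[
-\nabla R=(1-m)\,r\,(2\Phi-\chi\phi,\ \phi),\qquad\nabla a_0=(\phi,\ \Phi),\qquad
-\nabla R\cdot\nabla a_0=(1-m)\,r\phi\,(3\Phi-\chi\phi)>0 .
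\]
Thus $H$ increases strictly while it is below $2/\eta$. Once it reaches $2/\eta$, it stays there.

Steps 1--4 also apply to the unconstrained flow, for which $\mu\equiv0$. Along that flow $\dot b>0$, so $\chi$ converges to some $\chi_c>0$ and $H$ increases to $\Upsilon(\chi_c)$. Put $\eta_c=2/\Upsilon(\chi_c)<2\pi$. If $\eta\le\eta_c$, the constraint is never reached, and $p_\infty=\Phi(\chi_c)=p_*(\eta_c)$. If $\eta>\eta_c$, it is reached in finite time. Then $\Upsilon(\chi_\infty)=2/\eta$, and $p_\infty=p_*(\eta)$. \qed

\subsection{Setting without biases: Proof of Theorem \ref{thm:nobias}}

Here $p=1/2$, $a_3=0$ and $2a_0a_2=1/\pi$. In terms of the gains, the flow and its constraint read
\begin{equation}\label{eq:nobias}
\dot m_j=2m_j\Big[s_j\Big(1-m_j-\frac\mu\pi\Big)-2\lambda\Big],\qquad\frac1d\sum_js_jm_j\le\frac{2\pi}\eta .
\end{equation}
At almost every time with $\mu>0$ we have $\sum_js_j\dot m_j=0$, which forces $\mu\le\pi$. It follows that $m_j\ge ce^{-Ct}$ and $1-m_j\ge ce^{-Ct}$. So the solution is global and \ref{A3}--\ref{A4} hold.

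As a function of the gains, $\mathcal L=\frac1d\sum_j\big[\frac12s_j(1-m_j)^2+2\lambda m_j\big]$ is strongly convex. By the Karush--Kuhn--Tucker conditions, $m^*$ minimizes it over non-negative gains that satisfy the constraint. Consider
\[
\mathcal V=\frac1d\sum_j\Big(m_j-m_j^*+m_j^*\log\frac{m_j^*}{m_j}\Big)\ge0,
\]
with the convention $0\log0=0$. At time zero $\mathcal V\le C$. By \eqref{eq:nobias},
\[
\dot{\mathcal V}=-2\sum_j(m_j-m_j^*)\,\partial_{m_j}\mathcal L-\frac{2\mu}{\pi d}\sum_js_j(m_j-m_j^*)\le-2\big(\mathcal L(m)-\mathcal L(m^*)\big).
\]
The inequality uses convexity, and the fact that the second sum is non-negative when $\mu>0$. Since $\mathcal L$ is non-increasing, $\mathcal L(m_t)-\mathcal L(m^*)\le C/t$. Strong convexity gives the first claim.

If $\lambda=0$, then $m_j^*=\min\{1,2\pi/(\eta\bar s)\}$ for all $j$. Averaging \eqref{eq:nobias} over $j$ and using complementarity gives
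\[
R+\frac{2\mu}\eta=\frac1{2d}\sum_js_j(1-m_j^2)-\ddt\,\frac1{2d}\sum_jm_j .
\]
The time average of the last term tends to zero, which proves the second claim. \qed

\appendix

\section{Technical lemmas}

\begin{lem}\label{lem:init}
The event $\Ev$ defined by \eqref{eq:ev} has probability at least $1-\exp(-c\log^2d)$.
\end{lem}

\begin{proof}
We use standard estimates from \cite{Ver18}. The matrix $\mathsf G$ with rows $\sqrt d\,\xi_i$ has independent standard Gaussian entries. By the Gaussian Chevet inequality, its norm from $\ell^2$ to $\ell^4$ has mean at most $\sqrt d+(3N)^{1/4}$. This norm is a $1$-Lipschitz function of $\mathsf G$. As $N\ge d^2$, it is at most $CN^{1/4}$ with probability $1-\exp(-d)$, which is the first bound.

With probability $1-\exp(-d)$, all singular values of $\mathsf G$ lie within $C\sqrt d$ of $\sqrt N$. This gives the second bound. The third follows from Bernstein's inequality and a union bound over polynomially many pairs $(i,J)$.
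\end{proof}

\begin{lem}\label{lem:matrix}
Let $V$ and $S$ be positive semidefinite with $\|S\|_\op\le C$, and let $J=a(VS+SV)$ with $0\le a\le C$. If $\Lambda=\|V\|_\op$, then
\[
\|(I-J)V(I-J)\|_\op\le\Lambda+C\Lambda^3 .
\]
\end{lem}

\begin{proof}
Fix a unit vector $e$, and let $f=e^\top(\Lambda I-V)e\ge0$. Then $|(\Lambda I-V)e|^2\le\Lambda f$. Since $VSV$ and $S$ are positive semidefinite,
\[
e^\top JVe\ge a\,e^\top SV^2e\ge-a\,e^\top S(\Lambda^2I-V^2)e\ge-C\Lambda^{3/2}\sqrt f .
\]
Therefore $e^\top(I-J)V(I-J)e\le\Lambda-f+C\Lambda^{3/2}\sqrt f+C\Lambda^3\le\Lambda+C\Lambda^3$.
\end{proof}

\end{document}
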